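\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Qx}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\AS}{{\bf(A$_S$)}}
\newcommand{\APhi}{{\bf(A$_\Phi$)}}

\title{A Square-Root Law for Benchmark Tracking with Capital Injection\\ under Small Transaction Costs}
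\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order, the capital that must be injected to keep a fund above its benchmark when trading carries a small proportional cost $\eps$. The benchmark is a frictionless self-financing portfolio plus a term of order $\sqrt\eps$, such as a ratchet. The market has a Brownian filtration, any number of assets, and continuous coefficients with finite moments. It may be incomplete and non-Markovian. On a finite horizon, the minimal expected discounted injection divided by $\sqrt\eps$ converges to the value of a frictionless tracking problem. In that problem the manager chooses the volatility $s$ of an unhedgeable noise, and the benchmark ratchets up at the additional rate $c/s$, where $c$ comes from an ergodic control problem. The limit is positive if the benchmark portfolio has diffusive holdings and the added term is non-decreasing. The exponent is then exactly $1/2$, in contrast to the exponent $2/3$ for smooth utilities. The theorem also covers a class of nonlinear costs of the total injection, including its moments. For a constant-mix index in the Black--Scholes model, with infinite horizon and a discount rate above the index return, the limit is computed in terms of $c$, which is explicit for one asset or for uncorrelated assets.
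\end{abstract}

\section{Introduction}

Bo, Liao and Yu \cite{BLY} measure the quality of a tracking portfolio by the capital that has to be added to keep the fund above its benchmark at all times. They solve this problem for a non-decreasing, or ratcheting, benchmark. The criterion has since been studied with consumption \cite{BHYa,BHYb}, unhedgeable risk \cite{BHYc}, competing managers \cite{BHYd} and retirement decisions \cite{BHZ}. In these models trading is free, so an index that is itself a self-financing portfolio can be tracked at no cost. The index example in \cite[Section 6]{BLY} excludes this case as trivial. Yet equal-weighted, constant-mix and leveraged indices are all of this kind. They are hard to track because rebalancing is costly, a central concern of the applied literature \cite{Gai,SB}. This paper asks how much capital the friction consumes and how the manager should respond.

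For smooth utilities, a small proportional cost $\eps$ typically causes a loss of order $\eps^{2/3}$, and the investor stays close to the frictionless optimizer; see \cite{SS,WW,ST,PST,KMK}, and \cite{BMS} for smooth loss constraints. Those expansions involve the second derivative of the frictionless value function, which in our problem is piecewise linear with a kink at the point of interest. Other authors penalize the distance to a target position directly \cite{CRT,NV}, let the risk aversion diverge \cite{BS}, or prove limit theorems and efficiency bounds for hedging errors \cite{Fuk,CF}. Closest to our question, Guasoni and Mayerhofer \cite{GM} study a leveraged fund in the one-asset Black--Scholes model. They find that, along the efficient frontier, the tracking error times the tracking difference is asymptotically a constant multiple of $\eps$. This relation suggests the scale $\sqrt\eps$. It does not determine the injection cost, which depends on the running maximum of the shortfall and must be minimized over all dynamic strategies. To our knowledge, that cost has not been determined before in any model with transaction costs.

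Our main result, Theorem \ref{thm:main}, identifies it. We work on a finite horizon, in a Brownian market whose coefficients are continuous and have finite moments. The benchmark is a self-financing portfolio plus $\sqrt\eps A$, and the initial surplus is $\sqrt\eps x$. We prove that the minimal expected injection is $\sqrt\eps\,v+o(\sqrt\eps)$, where $v$ is the minimal expected injection for the frictionless surplus
\[
 x+\int_0^\cdot\theta^\top\sigma^{-1}dS+\int_0^\cdot s\,dB-\int_0^\cdot\frac cs\,dt-A .
\]
Here $S$ is the price process, $\sigma$ is its volatility, and $B$ is a Brownian motion independent of the market. Both $\theta$ and $s>0$ are controls. Transaction costs thus generate a ratcheting benchmark in the sense of \cite{BLY}, and the manager can slow the ratchet only by accepting basis risk. However many assets there are, the friction enters through one scalar process $c$. The same limit problem governs nonlinear costs of the total injection, such as its moments.

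The main difficulty is the lower bound. A one-sided criterion puts no bound on the positions, so the rescaled surplus need not be tight among continuous paths. Moreover, the limit problem is non-Markovian and its value is not known to be smooth. We approximate the data by functions of finitely many linear filters of the Brownian motion and construct a smooth, nearly optimal subsolution. We then add a corrector with compact support in the position, which makes It\^o's formula effective uniformly over all strategies. The use of smooth subsolutions goes back to Fleming and Vermes \cite{FV}, and their construction by mollification to Krylov \cite{Kry}. Correctors are due to Evans \cite{Ev} and were brought to transaction costs by Soner and Touzi \cite{ST}.

As an application, consider one Black--Scholes asset with return $\mu$ and volatility $\sigma_0$, and an index that holds the constant weight $\varpi\notin\{0,1\}$ in it. With infinite horizon and discount rate $\rho>\varpi\mu$, a fund starting at the index level $I_0$ needs the expected injection
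\begin{equation}\label{eq:intro}
 I_0\,|\varpi(1-\varpi)|\,\sigma_0^{3/2}\Big(2(\rho-\varpi\mu)+\frac{\mu^2}{\sigma_0^2}\Big)^{-3/4}\sqrt{\frac{3\eps}2}+o(\sqrt\eps).
\end{equation}

Section \ref{sec:model} sets up the model and Section \ref{sec:aux} defines the limit problem. Section \ref{sec:sub} presents the subsolution and its corrector. Section \ref{sec:ver} constructs nearly optimal portfolios and proves the main theorem. Section \ref{sec:ex} treats constant-mix indices. The deferred proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\section{Market Model and Problem Formulation}\label{sec:model}

Fix $T\in(0,\infty)$. Let $(\F_t)_{t\le T}$ be the augmented filtration of an $n$-dimensional Brownian motion $W$ under a probability $\Qx$. Write $\bar W$ for its first $d\le n$ components. The interest rate is zero, and the $d$ risky assets follow
\[
 dS_t=\sigma_t\,d\bar W_t .
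\]
The physical probability $\Px$ is equivalent to $\Qx$. Its density $Z$ is the terminal value of the stochastic exponential of $\int\kappa^\top dW$, so $W-\int\kappa\,dt$ is a $\Px$-Brownian motion. We write $\Ex$ for expectation under $\Px$.

Trading one share of asset $i$ costs $\eps\lambda^i_t$, where $\eps\in(0,1]$. The usual choice is $\lambda=S$. Put $|z|_\lambda:=\sum_i\lambda^i|z^i|$. The benchmark is $I+\sqrt\eps A$, where $A_0=0$ and
\[
 dI_t=\varphi_t^\top dS_t,\qquad d\varphi_t=\alpha_t\,dt+\beta_t\,dW_t .
\]
Thus $\varphi$ is the vector of index holdings, and $A$ may represent accumulated fees or a promised outperformance. We assume throughout:

\medskip\noindent
\AS: the processes $\sigma,\lambda,\alpha,\beta,A$ are adapted and continuous, $\sigma_t$ is invertible, and $\lambda_t\in(0,\infty)^d$. The random variable $\Gamma:=\sup_{t\le T}(|\sigma_t|+|\lambda_t|+|\kappa_t|+|\varphi_t|+|\alpha_t|+|\beta_t|+|A_t|)$ has $\Px$-moments of all orders.
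\medskip

A \emph{portfolio} is any adapted c\`adl\`ag process $\vartheta$ of finite variation with $\vartheta_{0-}=0$. It records the numbers of shares held. The fund starts with cash $I_0+\sqrt\eps x$, where $x\ge0$. Its liquidation value is
\[
 V_t=I_0+\sqrt\eps x+\int_0^t\vartheta^\top dS-\eps\int_{[0,t]}|d\vartheta|_\lambda-\eps|\vartheta_t|_{\lambda_t}.
\]
Capital is injected so that $V$ plus the accumulated injection dominates the benchmark. As in \cite[Lemma 2.4]{BLY}, the cheapest injection is the running maximum of the shortfall. For a c\`adl\`ag path $X$ and a discount rate $\rho\ge0$, we therefore set $C_t(X):=\sup_{[0,t]}X^-$, $C_{0-}:=0$, and
\begin{equation}\label{eq:D}
 D_t(X):=\int_{[0,t]}e^{-\rho t'}dC_{t'}(X)=e^{-\rho t}C_t(X)+\rho\int_0^te^{-\rho t'}C_{t'}(X)\,dt'.
\end{equation}
The functional $D_T$ is non-increasing, positively homogeneous and $1$-Lipschitz for the supremum norm. Introduce the rescaled deviation, trading cost and surplus
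\begin{equation}\label{eq:scaled}
 \xi:=\frac{\vartheta-\varphi}{\sqrt\eps},\qquad K_t:=\sqrt\eps\int_{[0,t]}|d\vartheta|_\lambda,\qquad
 X^\vartheta:=x+\int_0^\cdot\xi^\top\sigma\,d\bar W-K-A .
\end{equation}
Then $\hat X^\vartheta:=X^\vartheta-\sqrt\eps|\vartheta|_\lambda$ equals $(V-I-\sqrt\eps A)/\sqrt\eps$, and the total discounted injection is $\sqrt\eps D_T(\hat X^\vartheta)$. Our problem is
\begin{equation}\label{eq:problem}
 u_\eps(\Phi):=\inf_\vartheta\Ex\big[\Phi\big(D_T(\hat X^\vartheta)\big)\big],
\end{equation}
for a cost function that satisfies:

\medskip\noindent
\APhi: $\Phi:[0,\infty)\to[0,\infty)$ is non-decreasing, and $\Phi^{1/r}$ is Lipschitz for some $r\ge1$.

\begin{remark}
When $\Phi$ is the identity, $\sqrt\eps\,u_\eps(\Phi)$ is the criterion of \cite{BLY}. The functions $\Phi(D)=D^r$ and $\Phi(D)=(D-k)^+$ describe a risk-averse provider of capital. Convexity of $\Phi$ is not required.
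\end{remark}

\section{Auxiliary Control Problem and HJB Equation}\label{sec:aux}

Over short periods the manager trades off turnover against the variance of the tracking error. For a positive semidefinite matrix $a$, a positive definite matrix $\Sigma$ and $\lambda\in(0,\infty)^d$, define
\begin{equation}\label{eq:H}
 g_w(z):=\tfrac12\tr\big(aD^2w(z)\big)+\tfrac12z^\top\Sigma z,\qquad
 H(a,\Sigma,\lambda):=\sup_w\inf_{z\in\R^d}g_w(z),\qquad c:=\big(\tfrac23H\big)^{3/2}.
\end{equation}
The supremum runs over $w\in C_c^\infty(\R^d)$ with $|\partial_iw|\le\lambda^i$ for all $i$. This is a subsolution form of the ergodic singular control problem studied in \cite{Hynd,PST}, and part (ii) below is related to the linear programs of \cite{CRT}. Section \ref{sec:proofs} gives a direct proof of the properties we need.

\begin{proposition}\label{prop:cell}
\begin{itemize}
\item[(i)] The function $c$ is continuous and $c\le C|a||\lambda||\Sigma|^{1/2}$, where $C$ depends only on $d$. For $k,p,q>0$ we have $c(ka,q\Sigma,p\lambda)=kp\sqrt q\,c(a,\Sigma,\lambda)$.
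\item[(ii)] Let $a$ be positive definite and $\delta>0$. There is a smooth odd vector field $b$, equal to a negative multiple of $z$ outside a compact set, such that the diffusion with drift $b$ and covariance $a$ has an even invariant probability $\pi$ with
\[
 \int z^\top\Sigma z\,d\pi=1,\qquad\int|b|_\lambda\,d\pi\le c(a,\Sigma,\lambda)+\delta .
\]
\item[(iii)] If $\Sigma$ is diagonal, then $c=\frac1{2\sqrt3}\big(\sum_i(a_{ii}\lambda^i\sqrt{\Sigma_{ii}})^{2/3}\big)^{3/2}$. For any $\Sigma$, $c>0$ if and only if $a\ne0$.
\end{itemize}
\end{proposition}

Set $c_t:=c(\beta_t\beta_t^\top,\sigma_t\sigma_t^\top,\lambda_t)$. Extend the space by a scalar Brownian motion $B$, independent of $\F_T$ under both $\Px$ and $\Qx$. A \emph{control} is a process $(\theta,s)$ with values in $\R^d\times(0,\infty)$, progressive for the filtration of $(W,B)$, with $\int_0^T(|\theta|^2+s^2+c/s)\,dt<\infty$ almost surely. The auxiliary problem is
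\begin{equation}\label{eq:limit}
 v(\Phi):=\inf_{\theta,s}\Ex\big[\Phi\big(D_T(X^{\theta,s})\big)\big],\qquad
 X^{\theta,s}:=x+\int_0^\cdot\theta^\top d\bar W+\int_0^\cdot s\,dB-\int_0^\cdot\frac cs\,dt-A .
\end{equation}

A control is \emph{elementary} if it is bounded, $s$ is bounded away from zero, and it is constant on the intervals $[t_j,t_{j+1})$ of a deterministic grid. It is \emph{regular} if, in addition, its value at $t_j$ is a continuous function of the path of $(W,B)$ on $[0,t_j]$. Let $v_{\rm el}(\Phi)$ be the infimum in \eqref{eq:limit} over elementary controls. For bounded continuous $\Phi$, regular controls give the same infimum, because a bounded measurable function is a limit in probability of continuous functions with the same bounds.

\begin{remark}
For $p,q\ge0$ we have
\begin{equation}\label{eq:inf}
 \inf_{s>0}\Big\{\frac{qs^2}2+\frac{pc}s\Big\}=\frac32(c^2p^2q)^{1/3}=(p^2q)^{1/3}H .
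\end{equation}
Suppose that $\Phi$ is the identity, $n=d$, $A_t=ft$, and $\kappa,c,f$ are constant. The HJB equation of \eqref{eq:limit} is then formally
\[
 v_t-\frac{|\kappa|^2}2\frac{v_x^2}{v_{xx}}+\frac32\big(c^2v_x^2v_{xx}\big)^{1/3}-fv_x=\rho v,\qquad v_x(t,0)=-1,\qquad v(T,x)=0 .
\]
Up to a change of sign, this is the Neumann problem of \cite{BLY} with one additional term. That term remains nonlinear under the dual transform. Our proof does not require a solution of this equation.
\end{remark}

The \emph{reference portfolio} $\vartheta^0$ is defined by $d\vartheta^0=\eps^{-1}(\varphi-\vartheta^0)\,dt$ and $\vartheta^0_0=\varphi_0$. To \emph{switch a portfolio $\vartheta$ at level $M$} means to use $\vartheta$ before $\tau:=\inf\{t:D_t(\hat X^\vartheta)\ge M\}$ and $\vartheta^0$ from $\tau$ on. Switching reduces the problem to the bounded Lipschitz costs $\Phi_M:=\Phi(\cdot\wedge M)$. The next lemma is proved in Section \ref{sec:proofs}.

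\begin{lemma}\label{lem:trunc}
Under \AS\ and \APhi, the values $v(\Phi)$ and $\sup_\eps u_\eps(\Phi)$ are finite. For every $J<\infty$ there are numbers $\omega_M\to0$ with the following property. For any $\eps$, if a portfolio has $\Phi_M$-cost $J'\le J$, then its switch at level $M$ has $\Phi$-cost at most $J'+\omega_M$. As $M\to\infty$, we have $u_\eps(\Phi_M)\to u_\eps(\Phi)$ uniformly in $\eps$, and $v(\Phi_M)\to v(\Phi)$.
\end{lemma}

\section{Smooth Subsolutions and Correctors}\label{sec:sub}

In this section $\Phi\ge0$ is non-decreasing, Lipschitz and constant on $[M,\infty)$. Put $M':=e^{\rho T}M$. For an integer $N$, let $y_t=(y_t^0,\dots,y_t^N)$ solve
\[
 dy^j_t=-jy^j_t\,dt+dW_t,\qquad y^j_0=0 .
\]
Let $\bar f(t,y)$ be a bounded Lipschitz function, whose time integral will approximate $A$. To an adapted c\`adl\`ag process $X$ we attach the state
\begin{equation}\label{eq:state}
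 \bX_t:=\Big(y_t,\ \bar X_t,\ C_t(\bar X),\ \rho\int_0^te^{-\rho t'}\big(C_{t'}(\bar X)\wedge M'\big)dt'\Big),\qquad
 \bar X:=X+A-\int_0^\cdot\bar f(t,y_t)\,dt .
\end{equation}
Its value before time zero is $\bx_0:=(0,x,0,0)$. A generic state is written $\bx=(y,x,m,k)$. With $\partial^i:=\sum_j\partial/\partial y^{j,i}$ and $\bar\nabla:=(\partial^1,\dots,\partial^d)^\top$, define for $\theta\in\R^d$
\[
 \cA^\theta:=\partial_t-\sum_jj\,y^j\!\cdot\!\nabla_{y^j}+\frac12\sum_{i=1}^n(\partial^i)^2-\bar f\,\partial_x+\rho e^{-\rho t}(m^+\wedge M')\,\partial_k+\theta^\top\bar\nabla\partial_x+\frac{|\theta|^2}2\partial_{xx}.
\]
The next two results are proved in Section \ref{sec:proofs}. The first provides a substitute for a classical solution of the HJB equation.

\begin{proposition}\label{prop:sub}
There is a constant $C_0$, depending only on $\Phi$, such that the following holds for every $\delta\in(0,1)$. One can choose $N$, $\bar f$, a time $T'\in(0,T)$, a bounded Lipschitz function $\mathcal E(t,y,c)\ge0$, and a smooth function $U(t,\bx)$ for $t\in[0,T']$, bounded together with each of its derivatives, such that:
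\begin{itemize}
\item[(i)] $p:=-U_x\ge0$ and $U_m\ge0$. Moreover, $p=0$ when $m\ge M'$ and $k\ge0$.
\item[(ii)] $\EQ\int_0^T\mathcal E(t,y_t,c_t)\,dt\le(1+T)\delta$. On $\{x+m\ge0\}$ we have $q:=U_{xx}\ge0$ and
\begin{equation}\label{eq:sub}
 \cA^\theta U+\tfrac32(c^2p^2q)^{1/3}\ge-\mathcal E(t,y,c)\qquad\text{for all }\theta\in\R^d,\ c\ge0 .
\end{equation}
\item[(iii)] For every adapted c\`adl\`ag process $X$,
\[
 \Ex\big[\Phi(D_T(X))\big]\ge v_{\rm el}(\Phi)+\EQ\big[U(T',\bX_{T'})\big]-U(0,\bx_0)-C_0\delta .
\]
\end{itemize}
\end{proposition}

The second replaces the nonlinear term in \eqref{eq:sub} by a second derivative in the deviation $z$. By a \emph{parameter} we mean a triple $(\beta,\sigma,\lambda)$ with $\sigma$ invertible and $\lambda\in(0,\infty)^d$.

\begin{lemma}\label{lem:corr}
Fix $\delta$, $\mathcal E$ and $U$ as in Proposition \ref{prop:sub}. For every parameter there are a neighborhood $\mathcal O$, numbers $\delta_1,p_0,R>0$, and a bounded smooth function $\chi(t,\bx,z)$ with bounded derivatives, with the following properties. The function $\chi$ vanishes if $p\le p_0$ or $|z|\ge R$. For all $(\beta,\sigma,\lambda)\in\mathcal O$, $z\in\R^d$ and $x+m\ge0$,
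\begin{align}
 |\partial_{z^i}\chi|&\le(1-\delta_1)\,p\,\lambda^i,\qquad i=1,\dots,d,\label{eq:corr1}\\
 \cA^{\sigma^\top z}U+\tfrac12\tr(\beta\beta^\top D_z^2\chi)&\ge-3\delta-\mathcal E\big(t,y,c(\beta\beta^\top,\sigma\sigma^\top,\lambda)\big).\label{eq:corr2}
\end{align}
\end{lemma}

\section{Nearly Optimal Portfolio and Verification Theorem}\label{sec:ver}

We first turn a regular control $(\theta,s)$ into a portfolio. Fix $\delta\in(0,1)$. By continuity, we can refine the grid of the control and choose an adapted step process $(\hat\beta,\hat\sigma,\hat\lambda)$ on it as follows. It takes finitely many parameter values, each with $\hat\beta\hat\beta^\top$ positive definite. With $\Qx$-probability at least $1-\delta$,
\begin{equation}\label{eq:freeze}
 |\beta-\hat\beta|+|\hat\sigma^{-1}\sigma-\mathrm{Id}|+\max_i|\lambda^i/\hat\lambda^i-1|+|c-\hat c|\le\delta\qquad\text{on }[0,T],
\end{equation}
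where $\hat c:=c(\hat\beta\hat\beta^\top,\hat\sigma\hat\sigma^\top,\hat\lambda)$. For each of the finitely many values, take $b$ and $\pi$ from Proposition \ref{prop:cell}(ii).

We build a process $B^\eps$, starting at zero, recursively over the grid. On $[t_j,t_{j+1})$, let $(\theta^\eps,s^\eps)$ be the value of the control with $B^\eps$ in place of $B$, and set
\begin{equation}\label{eq:zeta}
 d\zeta=\frac{b(\zeta)}{\eps(s^\eps)^2}\,dt-\frac{\hat\beta\,dW}{\sqrt\eps\,s^\eps},\qquad\zeta_{t_j}=0,\qquad dB^\eps=\zeta^\top\hat\sigma\,d\bar W .
\end{equation}
Let $d\eta=-\eps^{-1}\eta\,dt-\eps^{-1/2}(d\varphi-\hat\beta\,dW)$ with $\eta_0=0$, and define
\begin{equation}\label{eq:port}
 \vartheta^{\eps,\delta}:=\varphi+\sqrt\eps\,\big((\hat\sigma^\top)^{-1}\theta^\eps+s^\eps\zeta+\eta\big).
\end{equation}
The three corrections are an active position, a fast fluctuation of the chosen size, and a small remainder. The Brownian terms cancel, so between grid points
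\begin{equation}\label{eq:rate}
 \sqrt\eps\,d\vartheta^{\eps,\delta}=\big(b(\zeta)/s^\eps-\eta\big)\,dt .
\end{equation}
Hence $\vartheta^{\eps,\delta}$ is a portfolio.

\begin{theorem}[Verification theorem]\label{thm:main}
Let \AS\ and \APhi\ hold.
\begin{itemize}
\item[(i)] $\lim_{\eps\downarrow0}u_\eps(\Phi)=v(\Phi)<\infty$.
\item[(ii)] For every $\epsilon_0>0$ there are a regular control, a number $\delta$ and a level $M$ such that the portfolio \eqref{eq:port}, switched at level $M$, has cost at most $u_\eps(\Phi)+\epsilon_0$ for all small $\eps$.
\item[(iii)] If $A$ is non-decreasing, $\Px(\int_0^T|\beta_t|\,dt>0)>0$ and $\Phi\not\equiv0$, then $v(\Phi)>0$ for every $x\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
In Steps 1--3, $\Phi$ is bounded and as in Section \ref{sec:sub}.

\emph{Step 1: $\limsup u_\eps\le v_{\rm el}$.} Fix a regular control and let $\vartheta=\vartheta^{\eps,\delta}$. Call a family of random variables $R^{\eps,\delta}$ \emph{negligible} if $\lim_{\delta\to0}\limsup_{\eps\to0}\Qx(|R^{\eps,\delta}|>h)=0$ for every $h>0$. The same property then holds under $\Px$.

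Given $\F_{t_j}$, the process $t\mapsto\zeta_{t_j+\eps(s^\eps)^2t}$ is, under $\Qx$, the diffusion of Proposition \ref{prop:cell}(ii) started at zero. This diffusion is nondegenerate and positive recurrent. Since $s^\eps$ is bounded, the ergodic theorem \cite[Chapter 4]{Kha} gives, for $G\in L^1(\pi)$,
\begin{equation}\label{eq:erg}
 \sup_{t\in[t_j,t_{j+1}]}\Big|\int_{t_j}^tG(\zeta)\,dt'-(t-t_j)\int G\,d\pi\Big|\longrightarrow0\qquad\text{in probability as }\eps\to0 .
\end{equation}
The choices $G(z)=z$ and $G(z)=|\hat\sigma^\top z|^2$ yield $\langle B^\eps,W\rangle_t\to0$ and $\langle B^\eps\rangle_t\to t$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, $(W,B^\eps)$ converges in law to $(W,B)$. The triple $(Z,c,A)$ is a measurable function of $W$, and so is a limit in probability of continuous functions of $W$. Therefore the convergence holds jointly with $(Z,c,A)$, and it also holds under $\Px$. As the control is regular,
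\[
 X':=x+\int_0^\cdot(\theta^\eps)^\top d\bar W+\int_0^\cdot s^\eps dB^\eps-\int_0^\cdot\frac c{s^\eps}\,dt-A
\]
converges in $\Px$-law to $X^{\theta,s}$ in $C[0,T]$.

We compare $X'$ with $\hat X^\vartheta$. Stop the process driving $\eta$ when $|\beta-\hat\beta|>\delta$ or $|\alpha|>1/\delta$. The resulting solution satisfies $\EQ|\eta_t|^2\le\delta^2+2\eps/\delta^2$. Hence $\int_0^T|\eta|^2dt$ is negligible. The martingale parts of $X^\vartheta$ and $X'$ differ by the $\bar W$-integral of
\[
 (\theta^\eps+s^\eps\hat\sigma^\top\zeta)^\top(\hat\sigma^{-1}\sigma-\mathrm{Id})+\eta^\top\sigma .
\]
By \eqref{eq:freeze} and \eqref{eq:erg}, its quadratic variation is negligible, and so is its supremum.

Next, $\sup_t|\xi_t|=O(\eps^{-1/2})$ in probability for fixed $\delta$. For $\eta$ this follows by integration by parts. For $\zeta$ it follows from It\^o's formula for $|\zeta|^2$, because $z\cdot b(z)$ is bounded above. Consequently the liquidation term $\sqrt\eps\sup_t|\vartheta_t|_{\lambda_t}$ and the jumps of $K$ at grid points tend to zero in probability. Now use \eqref{eq:rate}, \eqref{eq:freeze} and \eqref{eq:erg} with $G=|b|_{\hat\lambda}$. Up to a negligible error, uniformly in $t$,
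\[
 K_t\le(1+\delta)\int_0^t\frac{c+2\delta}{s^\eps}\,dt' .
\]
Thus $\sup_t(X'_t-\hat X^\vartheta_t)^+$ is negligible. Since $\Phi\circ D_T$ is bounded, Lipschitz and non-increasing,
\begin{equation}\label{eq:upper}
 \limsup_{\delta\to0}\limsup_{\eps\to0}\Ex\big[\Phi\big(D_T(\hat X^{\vartheta^{\eps,\delta}})\big)\big]\le\Ex\big[\Phi(D_T(X^{\theta,s}))\big].
\end{equation}

\emph{Step 2: $v=v_{\rm el}$.} Take $U$ from Proposition \ref{prop:sub}, any control, and the state \eqref{eq:state} of $X^{\theta,s}$. This state stays in $\{x+m\ge0\}$. Under $\Qx$, the finite variation part of $U(t,\bX_t)$ is
\[
 \big(\cA^\theta U+\tfrac12qs^2+pc/s\big)\,dt+U_m\,dC(\bar X)\ \ge\ -\mathcal E(t,y_t,c_t)\,dt,
\]
by \eqref{eq:inf} and \eqref{eq:sub}. As $U$ is bounded, Proposition \ref{prop:sub}(ii) and (iii) give $v\ge v_{\rm el}-(C_0+1+T)\delta$. Let $\delta\to0$.

\emph{Step 3: $\liminf u_\eps\ge v_{\rm el}$.} Fix $\delta$ and $U$. Take a compact set $\mathcal P$ of parameters and cover it by finitely many neighborhoods from Lemma \ref{lem:corr}. There is $\ell_0>0$ such that every closed ball of radius $\ell_0$ centered in $\mathcal P$ lies in one of them. Take also a number $N_1$ and a time grid. Let $\tau$ be the first time, capped at $T'$, at which $|\alpha|>N_1$, or $(\beta,\sigma,\lambda)$ leaves $\mathcal P$, or this triple is farther than $\ell_0$ from its value at the last grid point. By continuity we can choose $\mathcal P$, $N_1$ and then the grid so that
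\[
 \Qx(\tau<T')\le\delta/(1+\sup|U|).
\]
At each grid point before $\tau$, select the first neighborhood that contains the ball around the current parameter. Use its corrector $\chi$ until the next grid point. None of these choices depends on $\eps$ or on the portfolio.

Let $\vartheta$ be any portfolio and $\bX$ the state of $X^\vartheta$. Put
\[
 \Theta_t:=U(t,\bX_t)+\eps\chi(t,\bX_t,\xi_t).
\]
Changing the corrector at a grid point changes $\Theta$ by $O(\eps)$. Between grid points and before $\tau$, we apply It\^o's formula with $d\xi=\eps^{-1/2}(d\vartheta-d\varphi)$. If $\vartheta$ is continuous there, the finite variation part of $\Theta$ under $\Qx$ is
\begin{equation}\label{eq:ito}
 \Big(\cA^{\sigma^\top\xi}U+\tfrac12\tr(\beta\beta^\top D_z^2\chi)+\mathcal R\Big)dt
 +\Big((p-\eps\chi_x)\,dK+\sqrt\eps\,\nabla_z\chi\cdot d\vartheta\Big)+(U_m+\eps\chi_m)\,dC(\bar X).
\end{equation}
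The remainder $\mathcal R$ consists of $\eps\cA^{\sigma^\top\xi}\chi$, the term $-\sqrt\eps\,\alpha\cdot\nabla_z\chi$, and the covariations of $\xi$ with $y$ and $\bar X$, which carry a factor $\sqrt\eps$. All of these vanish when $|\xi|\ge R$. Hence $|\mathcal R|\le C\sqrt\eps(1+|y_t|)$, with $C$ independent of $\vartheta$ and $\eps$.

By \eqref{eq:corr1}, the second bracket in \eqref{eq:ito} is at least $(\delta_1p-\eps\chi_x)\,dK$. This is non-negative for small $\eps$, because $\chi_x$ is bounded and vanishes where $p<p_0$. The last term is at least $-C\eps\,d(C(\bar X)\wedge M')$, because $U_m\ge0$, and $p=0$ once $C(\bar X)\ge M'$.

At a jump of $\vartheta$, including the one at time zero, execute the trade along a straight segment with time frozen. Update $K$, $\bar X$ and $C(\bar X)$ along the segment. The two preceding inequalities hold at each point of it, so they also hold for the jump.

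Since $\Theta$ is bounded, localization and \eqref{eq:corr2} give
\[
 \EQ\big[U(\tau,\bX_\tau)\big]-U(0,\bx_0)\ge-(1+4T)\delta-C\sqrt\eps .
\]
Replacing $\tau$ by $T'$ costs at most $2\delta$. We have $\hat X^\vartheta\le X^\vartheta$, so Proposition \ref{prop:sub}(iii) yields
\[
 u_\eps\ge v_{\rm el}-(C_0+3+4T)\delta-C\sqrt\eps .
\]
Let $\eps\to0$ and then $\delta\to0$.

\emph{Step 4: general $\Phi$.} Steps 1--3 show that $u_\eps(\Phi_M)\to v(\Phi_M)=v_{\rm el}(\Phi_M)$ for each $M$. Lemma \ref{lem:trunc} then gives (i). Together with \eqref{eq:upper} for $\Phi_M$, it also gives (ii).

\emph{Step 5: positivity.} Choose $L>0$ with $\Phi(e^{-\rho T}L)>0$. For $\gamma>0$ set
\[
 G_t:=\tfrac32\gamma^{4/3}\,\EQ\Big[\int_t^T(c_{t'}\wedge1)^{2/3}dt'\,\Big|\,\F_t\Big]\le\bar G:=\tfrac32\gamma^{4/3}T .
\]
By Proposition \ref{prop:cell}(iii), $G_0$ is a positive multiple of $\gamma^{4/3}$. Fix $\gamma$ so large that $e^{G_0-\gamma x}\ge2e^{\gamma L}$. Let $X=X^{\theta,s}$ for any control. The martingale part of $G$ is orthogonal to $B$, and $A$ is non-decreasing. Hence \eqref{eq:inf}, with $p=\gamma$ and $q=\gamma^2$, shows that $e^{G-\gamma X}$ is a local $\Qx$-submartingale. It is bounded until the time $\tau_L$ at which $X$ reaches $-L$. Therefore
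\[
 2e^{\gamma L}\le e^{\gamma L}\big(1+e^{\bar G}\,\Qx(\tau_L\le T)\big),
\]
so $\Qx(\tau_L\le T)\ge e^{-\bar G}$. By equivalence, $\Px(\tau_L\le T)$ has a positive lower bound that does not depend on the control. On this event $D_T(X)\ge e^{-\rho T}L$, which proves (iii).
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

Take the Black--Scholes market of \cite{BLY}. Thus $n=d$, $\sigma_t=\mathrm{diag}(S_t)\sigma_0$ for a constant invertible matrix $\sigma_0$, and $\kappa=\sigma_0^{-1}\mu$. Let $\lambda=S$. The index starts at $I_0>0$ and holds constant weights $\varpi\in\R^d$, so
\[
 \varphi^i=\frac{\varpi^iI}{S^i},\qquad dI=I\,\nu^\top dW,\qquad\nu:=\sigma_0^\top\varpi,\qquad\mu_I:=\varpi^\top\mu .
\]
Let $A=f\int_0^\cdot I\,dt$ with $f\ge0$. Assumption \AS\ holds for every $T$. Write $\sigma_{0,i}$ for the $i$th row of $\sigma_0$. The substitution $z^i\mapsto S^i_tz^i$ in \eqref{eq:H} and Proposition \ref{prop:cell}(i) give
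\[
 c_t=c_*I_t^2,\qquad c_*:=c(a^*,\sigma_0\sigma_0^\top,\mathbf 1),\qquad a^*_{ij}:=\varpi^i\varpi^j(\nu-\sigma_{0,i})\cdot(\nu-\sigma_{0,j}).
\]

\begin{corollary}\label{cor:index}
Assume $a^*\ne0$ and $\rho>\mu_I$. Let $\gamma$ be the positive root of
\begin{equation}\label{eq:gamma}
 f\gamma+\tfrac32c_*^{2/3}\gamma^{4/3}=\rho-\mu_I+\tfrac12|\kappa|^2 .
\end{equation}
On the infinite horizon, with initial wealth $I_0+\sqrt\eps x$, the minimal expected discounted injection is
\[
 \sqrt\eps\,\frac{I_0}\gamma\,e^{-\gamma x/I_0}+o(\sqrt\eps).
\]
\end{corollary}

\begin{proof}
Let $\Phi$ be the identity, and write $u_\eps^T$ and $v^T$ to show the horizon. Put $v^\infty:=I_0\gamma^{-1}e^{-\gamma x/I_0}$. For a control with $X=X^{\theta,s}$, let $Y:=(X+C(X))/I$ and write $\theta=I(Y\nu+\tilde\theta)$ and $s=I\tilde s$. Consider
\[
 \Theta_t:=\gamma^{-1}e^{-\rho t}I_te^{-\gamma Y_t}+D_t(X).
\]
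Since $C(X)$ increases only when $Y=0$, the $dC$ terms cancel in It\^o's formula. The $\Px$-drift of $\Theta$ is
\[
 e^{-\rho t}Ie^{-\gamma Y}\Big(f-\frac{\rho-\mu_I}\gamma-\tilde\theta^\top\kappa+\frac\gamma2|\tilde\theta|^2+\frac\gamma2\tilde s^2+\frac{c_*}{\tilde s}\Big).
\]
By \eqref{eq:gamma} it is non-negative, and it vanishes for
\begin{equation}\label{eq:opt}
 \tilde\theta=\kappa/\gamma,\qquad\tilde s=(c_*/\gamma)^{1/3}.
\end{equation}
This choice defines a control, under which $Y$ is a reflected Brownian motion with drift. The first term of $\Theta_t$ lies between $0$ and $\gamma^{-1}e^{-\rho t}I_t$. Localization therefore gives
\[
 v^\infty-\gamma^{-1}I_0e^{-(\rho-\mu_I)T}\le v^T\le v^\infty .
\]

Clearly $u_\eps^\infty\ge u_\eps^T$. Conversely, let $T$ be an integer. Continue any portfolio on $[0,T)$ by restarting the reference portfolio at each integer $j\ge T$. By \eqref{eq:switch} below, the rescaled injection on $[j,j+1)$ is at most the variable $R^\eps$ formed on that interval. By homogeneity, its expectation is at most $C\,\Ex I_j=CI_0e^{\mu_Ij}$, uniformly in $\eps$. Hence
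\[
 u_\eps^\infty\le u_\eps^T+CI_0\sum_{j\ge T}e^{-(\rho-\mu_I)j}.
\]
Apply Theorem \ref{thm:main}(i) and let $T\to\infty$.
\end{proof}

For $d=1$ and $\sigma_0>0$, Proposition \ref{prop:cell}(iii) gives $c_*=\sigma_0^3\varpi^2(1-\varpi)^2/(2\sqrt3)$. Taking $f=x=0$ yields \eqref{eq:intro}. For an equal-weighted index of $d\ge2$ independent assets with common volatility $\bar\sigma$, it gives $c_*=\bar\sigma^3(1-1/d)/(2\sqrt{3d})$.

The limit strategy \eqref{eq:opt} has a simple reading. The manager invests the surplus in the index and tolerates a residual tracking error of volatility $\sqrt\eps(c_*/\gamma)^{1/3}$. She also holds an active position along the growth-optimal portfolio. This position has the same order $\sqrt\eps$ as the residual error, and its risk premium pays for part of the turnover. It accounts for the term $|\kappa|^2/2$ in \eqref{eq:gamma}.

\begin{remark}
Equation \eqref{eq:gamma} also shows how the two exponents are related. Let $k_0$ denote its right-hand side. As $f\to\infty$,
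\[
 \gamma^{-1}=f/k_0+\tfrac32(c_*/k_0)^{2/3}f^{-1/3}(1+o(1)).
\]
After multiplication by $\sqrt\eps$, the first term is linear in the ratchet rate $\sqrt\eps f$. The second is proportional to $\eps^{2/3}(\sqrt\eps f)^{-1/3}$. So the exponent $2/3$ reappears in the limit formula when the ratchet dominates the friction.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:cell}]
We begin with two observations.

(a) The supremum in \eqref{eq:H} is unchanged if $w$ ranges over all smooth functions with $|\partial_iw|\le\lambda^i$ and bounded Hessian. Let $\psi$ be smooth and constant near $\pm\infty$, with $0\le\psi'\le1$ and $\psi(t)=t$ on $[-1,1]$. Let $\psi_0\in C_c^\infty(\R^d;[0,1])$ equal one near zero. For a suitable $C$, the functions
\[
 w_N(z):=(1+C/N)^{-1}N\psi\big(w(z)/N\big)\,\psi_0(z/N^2)
\]
are admissible in \eqref{eq:H}. Their Hessians are uniformly bounded and converge locally uniformly to $D^2w$. Since $z^\top\Sigma z$ is coercive, $\inf g_{w_N}\to\inf g_w$.

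(b) Let $j_h$ be a standard even mollifier supported in the ball of radius $h$. If $w$ is $1$-Lipschitz for $|\cdot|_\lambda$, then $w*j_h$ belongs to the class in (a), with Hessian at most $C|\lambda|/h$. If also $w$ is $C^2$ with $g_w\ge H'$ on the ball of radius $h$ around $z$, then $g_{w*j_h}(z)\ge H'-|\Sigma|h^2$.

\emph{Part (i).} Observation (b) gives, for all $h>0$,
\[
 H(a,\Sigma,\lambda)\le H(a',\Sigma,\lambda)+C|a-a'||\lambda|/h+|\Sigma|h^2 .
\]
Take $a'=0$, for which $H=0$, and optimize over $h$ to obtain the bound on $c$. The same inequality gives continuity in $a$, locally uniformly in $(\Sigma,\lambda)$. The substitution $w\mapsto p\ell\,w(\cdot/\ell)$ with $\ell=(kp/q)^{1/3}$ gives the scaling identity. Continuity in $(\Sigma,\lambda)$ follows from scaling, because $H$ is non-decreasing in both.

\emph{Part (ii).} Fix $\delta'>0$ and let $Q_R:=[-R,R]^d$. Let $\mathcal W_R$ be the set of smooth functions with $|\partial_iw|\le\lambda^i$ on $Q_R$. We claim that, for large $R$,
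\begin{equation}\label{eq:box}
 \sup_{w\in\mathcal W_R}\min_{Q_R}g_w\le H+\delta' .
\end{equation}
Fix $h$ with $|\Sigma|h^2\le\delta'/2$, and suppose that $w$ violates \eqref{eq:box}. Compose $w$ with the coordinatewise projection onto $Q_R$ and convolve with $j_h$. By (b), the resulting function $\tilde w$ has $g_{\tilde w}\ge H+\delta'/2$ on $Q_{R-h}$. Outside $Q_{R-h}$ we have $g_{\tilde w}\ge\frac12z^\top\Sigma z-C|a||\lambda|/h$, which exceeds $H+\delta'/2$ for large $R$. This contradicts (a).

The probability measures on $Q_R$ form a compact convex set. By \eqref{eq:box} and the minimax theorem \cite{Sion}, one of them, $\pi$, satisfies $\int g_w\,d\pi\le H+\delta'$ for all $w\in\mathcal W_R$. Put $k:=H+\delta'-\frac12\int z^\top\Sigma z\,d\pi$. By homogeneity, every smooth $w$ satisfies
\[
 \Big|\int\tfrac12\tr(aD^2w)\,d\pi\Big|\le k\max_i\sup_{Q_R}|\partial_iw|/\lambda^i .
\]
The Hahn--Banach and Riesz theorems provide an $\R^d$-valued measure $J$ on $Q_R$ such that
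\begin{equation}\label{eq:stat}
 \int\tfrac12\tr(aD^2w)\,d\pi+\int\nabla w\cdot dJ=0\quad\text{for }w\in C_c^\infty,\qquad
 \tfrac12\int z^\top\Sigma z\,d\pi+\sum_i\lambda^i|J^i|(\R^d)\le H+\delta' .
\end{equation}

The identity in \eqref{eq:stat} is linear in $(\pi,J)$. It is invariant under translations and under the reflection $(\pi,J)\mapsto(\pi(-\,\cdot),-J(-\,\cdot))$. It also holds for the Gaussian pair $\pi_0=\mathcal N(0,a/2)$, $J_0=-z\pi_0$. Average $(\pi,J)$ with its reflection, convolve with a narrow mollifier, and mix in $(\pi_0,J_0)$ with a small weight. We obtain a smooth, positive, even probability density $\pi$ and a smooth odd $J$ satisfying \eqref{eq:stat} with $2\delta'$ in place of $\delta'$.

The field $b:=J/\pi$ is smooth, odd and equal to $-z$ outside a compact set. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, the identity in \eqref{eq:stat} makes $\pi$ invariant for the diffusion with drift $b$. Let $s_*^2:=\int z^\top\Sigma z\,d\pi$ and $k_*:=\int|b|_\lambda\,d\pi$. The inequality of arithmetic and geometric means gives
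\[
 \tfrac32(s_*k_*)^{2/3}\le\tfrac12s_*^2+k_*\le H+2\delta' .
\]
For the rescaled field $s_*b(s_*\,\cdot)$, the two integrals in (ii) equal $1$ and $s_*k_*$. It remains to take $\delta'$ small.

\emph{Part (iii).} By continuity we may assume that $a$ is positive definite. Put $r_i:=(3a_{ii}\lambda^i/(2\Sigma_{ii}))^{1/3}$. Let $w_i$ be even with $w_i''(t)=\Sigma_{ii}(r_i^2-t^2)^+/a_{ii}$, so that $|w_i'|\le\lambda^i$. Applying (b) to $\sum_iw_i(z^i)$ gives $H\ge\frac12\sum_i\Sigma_{ii}r_i^2$.

For the converse, take a Brownian motion with covariance $a$ and reflect its $i$th coordinate at $\pm r_i$. This coordinate has long-run second moment $r_i^2/3$, and its reflection terms have total long-run rate $a_{ii}/(2r_i)$. Apply It\^o's formula to any admissible $w$ and average over time. This gives
\[
 \inf g_w\le\sum_i\Big(\frac{\Sigma_{ii}r_i^2}6+\frac{\lambda^ia_{ii}}{2r_i}\Big)=\frac12\sum_i\Sigma_{ii}r_i^2,
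\]
and the formula follows. The last assertion follows by comparing $\Sigma$ with multiples of the identity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
The rescaled deviation of the reference portfolio is
\[
 \eta^0_t=-\eps^{-1/2}\int_0^te^{-(t-t')/\eps}\,d\varphi_{t'},
\]
and its rescaled cost after time zero is $|\eta^0|_\lambda\,dt$. Under $\Px$, the drift of $\varphi$ is $\alpha+\beta\kappa$. By \AS\ and the Burkholder--Davis--Gundy inequality, $\eta^0_t$ has $\Px$-moments of all orders, bounded uniformly in $t$ and $\eps$. The same is then true of
\[
 R^\eps:=2\sup_t\Big|\int_0^t(\eta^0)^\top dS\Big|+\int_0^T|\eta^0|_\lambda\,dt+2\sup_t|A_t|+2\sqrt\eps\sup_t|\vartheta^0_t|_{\lambda_t}.
\]
Let $\vartheta'$ equal $\vartheta$ before a stopping time $\tau$ and $\vartheta^0$ from $\tau$ on. The cost of unwinding $\vartheta_{\tau-}$ is already deducted in $\hat X^\vartheta_{\tau-}$, where $\hat X^\vartheta_{0-}:=x$. Hence
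\begin{equation}\label{eq:switch}
 \hat X^{\vartheta'}_t\ge\hat X^\vartheta_{\tau-}-R^\eps,\qquad\tau\le t\le T .
\end{equation}
Taking $\tau=0$ shows that $\sup_\eps u_\eps(\Phi)<\infty$.

For the switch at level $M$, write $D:=D_T(\hat X^\vartheta)$. Then \eqref{eq:switch} gives
\[
 D_T(\hat X^{\vartheta'})\le D\wedge M+R^\eps\mathbf 1_{\{D\ge M\}}.
\]
If $\Phi$ is bounded, take $\omega_M=\sup\Phi-\Phi(M)$. Otherwise use $\Px(D\ge M)\le J'/\Phi(M)$. The Minkowski and H\"older inequalities give
\[
 \Ex\big[\Phi(D_T(\hat X^{\vartheta'}))\big]^{1/r}\le(J')^{1/r}+\Lip(\Phi^{1/r})\,\|R^\eps\|_{L^{2r}(\Px)}\big(J/\Phi(M)\big)^{1/(2r)},
\]
which provides $\omega_M$. Uniform convergence follows because $u_\eps(\Phi_M)\le u_\eps(\Phi)$.

For $v$, repeat the argument with the reference control $(\theta,s)=(0,1)$ and with $2\sup|B|+\int_0^Tc\,dt+2\sup|A|$ in place of $R^\eps$. This variable has all moments by Proposition \ref{prop:cell}(i).
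\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sub}]
\emph{Step 1: finite-dimensional data.} The exponentials $t'\mapsto e^{jt'}$, $j\ge0$, are total in $L^2[0,t]$. Hence $(y^j_t)_{j\ge0}$ generates $\F_t$ up to null sets. By martingale convergence, bounded Lipschitz functions of $y_T$, with $N$ arbitrary, are dense in $L^1(\F_T,\Qx)$. Likewise, bounded Lipschitz functions of $(t,y_t)$ are dense in the progressive processes in $L^1(dt\otimes\Qx)$.

We make the following choices in order. Choose a bounded Lipschitz $F\ge0$ with $\EQ|Z-F(y_T)|\le\delta$. Put $L:=\Lip(\Phi)\sup F$ and $h_0:=\delta/(1+L)$. Fix a smooth probability density $j^0$ supported in $[h_0/2,h_0]$, and let $\bar q:=L\|(j^0)'\|_{L^1}$. Choose $s_0\in(0,1]$ with $s_0^2\bar q\le\delta$.

Next enlarge $N$ and choose bounded Lipschitz functions $\bar c(t,y)\ge0$ and $\bar f(t,y)$. With
\[
 \mathrm{err}:=\sup_t\Big|A_t-\int_0^t\bar f(t',y_{t'})\,dt'\Big|+\frac1{s_0}\int_0^T|c_t-\bar c(t,y_t)|\,dt,
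\]
we require
\begin{equation}\label{eq:approx}
 \sup F\cdot\EQ\big[\sup\Phi\wedge(\Lip(\Phi)\,\mathrm{err})\big]\le\delta,\qquad
 \frac L{s_0}\,\EQ\int_0^T\big(\bar c(t,y_t)-c_t\big)^+dt\le\delta .
\end{equation}
For $\bar c$, it suffices to approximate in $L^1$ a truncation of $c$ at a high level. For $\bar f$, note that $A$ is a uniform limit in probability of time integrals of bounded progressive processes. By these choices, whenever $\sup_t|X_t-X'_t|\le\mathrm{err}$,
\begin{equation}\label{eq:transfer}
 \big|\Ex[\Phi(D_T(X))]-\EQ[F(y_T)\Phi(D_T(X'))]\big|\le(1+\sup\Phi)\,\delta .
\end{equation}

\emph{Step 2: a Markovian problem.} Extend $\Phi$ by $\Phi(0)$ to the negative half-line, and put $\Psi(\bx):=F(y)\Phi(k+e^{-\rho T}m)$. Starting from $(t,\bx)$, let the state evolve under $\Qx$ by
\[
 dy^j=-jy^jdt+dW,\qquad dx=\theta^\top d\bar W+s\,dB-(\bar c/s+\bar f)\,dt,\qquad dk=\rho e^{-\rho t}(m^+\wedge M')\,dt .
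\]
The coordinate $m$ is the larger of its initial value and the running maximum of $-x$. Let $\cV(t,\bx)$ be the infimum of the expected terminal value of $\Psi$. The infimum is over elementary controls with $s\ge s_0$ that depend only on the increments of $(W,B)$ after $t$.

Compare two initial states under the same control. Because $s\ge s_0$, the cost is Lipschitz in $\bx$, uniformly in $t$ and in the control. It is non-increasing and $L$-Lipschitz in $x$, and non-decreasing in $m$. It does not depend on $x$ when $m\ge M'$ and $k\ge0$. The bounded function $\cV$ inherits these properties. It is also upper semicontinuous in $(t,\bx)$, since the cost of a fixed control, shifted in time, is continuous.

For the state \eqref{eq:state} we have $\Psi(\bX_T)=F(y_T)\Phi(D_T(\bar X))$. Indeed, by \eqref{eq:D} the two arguments of $\Phi$ agree if $C_T(\bar X)\le M'$, and otherwise both exceed $M$. So \eqref{eq:transfer} gives
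\begin{equation}\label{eq:V0}
 \cV(0,\bx_0)\ge v_{\rm el}(\Phi)-(1+\sup\Phi)\,\delta .
\end{equation}

Let $\Xi_\Delta^{t,\bx}$ be the state reached after a time $\Delta\le T-t$ under a constant control with $s\ge s_0$. Then
\begin{equation}\label{eq:dpp}
 \cV(t,\bx)\le\EQ\big[\cV(t+\Delta,\Xi^{t,\bx}_\Delta)\big].
\end{equation}
To see this, split a large compact set into finitely many small cells. On each cell, continue with a nearly optimal control for one of its points, and outside the compact set continue with $(0,1)$. The concatenation is elementary, and the uniform Lipschitz bound controls the error.

\emph{Step 3: mollification.} For small $h>0$, put $T':=T-h$ and
\[
 U(t,\bx):=\int\cV(t+e_0,\bx+\mathbf e)\,j(e_0,\mathbf e)\,de_0\,d\mathbf e .
\]
Here $j$ is a product of smooth probability densities. The factor for the coordinate $x$ is $j^0$, and all other factors are supported in $[0,h]$. The function $U$ is smooth with bounded derivatives and satisfies (i). Moreover, $p\le L$ and $|q|\le\bar q$. In the rest of the proof, $C$ may depend on the choices of Step 1, but not on $h$, $\theta$ or $s$.

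Fix $t<T'$, a state with $x+m\ge0$, and a constant control with $s\ge s_0$. Let $\Xi^0$ start from $(t,\bx)$ with its coordinate $m$ frozen. Drive it and the shifted processes by the same Brownian increments. The diffusion coefficients are constant, and the drifts are Lipschitz and independent of $x$. Each shifted state has $x+m\ge h_0/2$, so its coordinate $m$ moves by $o(\Delta)$ in expectation. Therefore, uniformly over the support of $j$,
\[
 \EQ\big|\Xi_\Delta^{t+e_0,\bx+\mathbf e}-\Xi^0_\Delta-\mathbf e\big|\le Ch\Delta+o(\Delta).
\]
Integrating \eqref{eq:dpp} against $j$ gives $U(t,\bx)\le\EQ[U(t+\Delta,\Xi^0_\Delta)]+Ch\Delta+o(\Delta)$. Letting $\Delta\to0$, we obtain
\begin{equation}\label{eq:gen}
 \cA^\theta U+\tfrac12qs^2+p\bar c/s\ge-Ch,\qquad\theta\in\R^d,\ s\ge s_0 .
\end{equation}

Sending $s\to\infty$ shows that $q\ge0$. Replacing $\bar c$ by $c$ lowers the left side of \eqref{eq:gen} by at most $L(\bar c-c)^+/s_0$. For $s<s_0$ we have
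\[
 \tfrac12qs^2+pc/s\ge\tfrac12qs_0^2+pc/s_0-\delta/2,
\]
because $s_0^2\bar q\le\delta$. Take $h$ with $Ch\le\delta/2$. Then \eqref{eq:inf} gives \eqref{eq:sub} with $\mathcal E:=\delta+L(\bar c-c)^+/s_0$. Together with \eqref{eq:approx}, this proves (ii).

Finally, apply \eqref{eq:dpp} with the control $(0,1)$ near both ends of the time interval, and use the Lipschitz bounds. This gives
\[
 \cV(0,\bx_0)\le U(0,\bx_0)+Lh_0+C\sqrt h,\qquad
 U(T',\bx)\le\Psi(\bx)+C(1+|y|)\sqrt h\quad\text{for }x+m\ge0 .
\]
The last two coordinates of \eqref{eq:state} are non-decreasing in time, so $\EQ\Psi(\bX_{T'})\le\EQ\Psi(\bX_T)+C\sqrt h$. Combine these bounds with \eqref{eq:transfer} and \eqref{eq:V0}. For small $h$ we obtain (iii) with $C_0=4+2\sup\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
Let $(\beta',\sigma',\lambda')$ be the given parameter. Let $H'$ and $g_w$ refer to $a'=\beta'\beta'^\top$, $\Sigma'=\sigma'\sigma'^\top$ and $\lambda'$. Put $G:=(p^2q)^{1/3}$ and let $\bar G\ge1$ be an upper bound for $G$.

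Multiply a nearly optimal function in \eqref{eq:H} by a constant slightly below one. This gives $\delta_1>0$ and $w\in C_c^\infty$ with
\[
 |\partial_iw|\le(1-2\delta_1)\lambda'^{\,i},\qquad g_w\ge H'-\delta/\bar G .
\]
Since $p$ and $q$ are bounded, we can choose $p_0>0$ so that $GH'\le\delta$ whenever $p\wedge q\le2p_0$. Let $\psi(p,q)$ be smooth with values in $[0,1]$, equal to $0$ if $p\wedge q\le p_0$ and to $1$ if $p\wedge q\ge2p_0$. Define
\[
 \chi:=\psi(p,q)\,p\,\ell\,w\Big(\frac{z-z^*}\ell\Big),\qquad\ell:=(p/q)^{1/3},\qquad\theta^*:=-\bar\nabla U_x/q,\qquad z^*:=(\sigma'^\top)^{-1}\theta^* .
\]
Where $\psi>0$, the quantities $\ell$, $1/\ell$ and $z^*$ are bounded. Hence $\chi$ has the stated regularity and support, and \eqref{eq:corr1} holds for $\lambda$ near $\lambda'$.

We check \eqref{eq:corr2} first at the given parameter. Where $\psi=0$ we have $GH'\le\delta$, so \eqref{eq:sub} gives the bound with $\delta$ in place of $3\delta$. Where $\psi>0$, complete the square:
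\begin{equation}\label{eq:square}
 \cA^\theta U=\cA^{\theta^*}U+\tfrac12q|\theta-\theta^*|^2 .
\end{equation}
Since $q\ell^2=p/\ell=G$, we have
\[
 \tfrac12q|\sigma'^\top z-\theta^*|^2+\tfrac12\tr(a'D_z^2\chi)\ge\psi G\,g_w\Big(\frac{z-z^*}\ell\Big)\ge\psi GH'-\delta\ge GH'-2\delta .
\]
Combined with \eqref{eq:sub} at $\theta^*$, this gives the bound with $2\delta$ in place of $3\delta$.

It remains to perturb the parameter. Restrict first to a neighborhood on which $H\le H'+\delta/\bar G$ and $\sigma^{-1}$ is bounded. Consider $|z|\ge R$, where $\chi=0$. If $p\wedge q\le2p_0$, then $GH\le2\delta$, and \eqref{eq:corr2} follows from \eqref{eq:sub}. Otherwise $q\ge2p_0$ and $\theta^*$ is bounded. After enlarging $R$ we have $\frac12q|\sigma^\top z-\theta^*|^2\ge GH$, and \eqref{eq:corr2} follows from \eqref{eq:square} and \eqref{eq:sub}. For $|z|\le R$, both sides of \eqref{eq:corr2} are continuous in the parameter, uniformly in $(t,\bx,z)$. The remaining margin $\delta$ therefore gives \eqref{eq:corr2} on a smaller neighborhood.
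\end{proof}

\section{Conclusions}\label{sec:conc}

Under \AS\ and \APhi, tracking a nearly replicable benchmark with small proportional costs reduces, at the scale $\sqrt\eps$, to a frictionless problem with a controlled ratchet and a controlled basis risk. When the index holdings are diffusive and $A$ is non-decreasing, the minimal expected injection has exactly the order $\sqrt\eps$. For constant-mix indices, the limit problem is solved by a constant relative tracking error and a constant relative active position.

Several questions remain. The theorem does not cover a ratchet of order one, for which the frictionless cost is already positive and the object of interest is the correction to it. It gives no rate of convergence. The moment condition also excludes benchmarks whose rebalancing intensity blows up at the horizon, such as the replicating portfolio of a call option held to maturity.

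\begin{thebibliography}{99}\small
\bibitem{BS} G. Barles and H. M. Soner (1998): Option pricing with transaction costs and a nonlinear Black--Scholes equation. \emph{Finance Stoch.} 2, 369--397.
\bibitem{BHYa} L. Bo, Y. Huang and X. Yu (2023): Stochastic control problems with state-reflections arising from relaxed benchmark tracking. arXiv:2302.08302.
\bibitem{BHYb} L. Bo, Y. Huang and X. Yu (2023): An extended Merton problem with relaxed benchmark tracking. arXiv:2304.10802.
\bibitem{BHYc} L. Bo, Y. Huang and X. Yu (2023): On optimal tracking portfolio in incomplete markets: the reinforcement learning approach. arXiv:2311.14318.
\bibitem{BHYd} L. Bo, Y. Huang and X. Yu (2025): Mean field game of optimal tracking portfolio. arXiv:2505.01858.
\bibitem{BHZ} L. Bo, Y. Huang and T. Zhang (2026): Optimal consumption and retirement time under shortfall risk measure. arXiv:2606.18935.
\bibitem{BLY} L. Bo, H. Liao and X. Yu (2021): Optimal tracking portfolio with a ratcheting capital benchmark. \emph{SIAM J. Control Optim.} 59, 2346--2380. arXiv:2006.13661.
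\bibitem{BMS} B. Bouchard, L. Moreau and H. M. Soner (2016): Hedging under an expected loss constraint with small transaction costs. \emph{SIAM J. Financial Math.} 7, 508--551.
\bibitem{CF} J. Cai and M. Fukasawa (2016): Asymptotic replication with modified volatility under small transaction costs. \emph{Finance Stoch.} 20, 381--431.
\bibitem{CRT} J. Cai, M. Rosenbaum and P. Tankov (2017): Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Ann. Appl. Probab.} 27, 2455--2514.
\bibitem{EK} S. N. Ethier and T. G. Kurtz (1986): \emph{Markov Processes: Characterization and Convergence}. Wiley.
\bibitem{Ev} L. C. Evans (1989): The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111, 359--375.
\bibitem{FV} W. H. Fleming and D. Vermes (1989): Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.} 27, 1136--1155.
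\bibitem{Fuk} M. Fukasawa (2014): Efficient discretization of stochastic integrals. \emph{Finance Stoch.} 18, 175--208.
\bibitem{Gai} A. A. Gaivoronski, S. Krylov and N. van der Wijst (2005): Optimal portfolio selection and dynamic benchmark tracking. \emph{European J. Oper. Res.} 163, 115--131.
\bibitem{GM} P. Guasoni and E. Mayerhofer (2023): Leveraged funds: robust replication and performance evaluation. \emph{Quant. Finance} 23, 1155--1176.
\bibitem{Hynd} R. Hynd (2012): The eigenvalue problem of singular ergodic control. \emph{Comm. Pure Appl. Math.} 65, 649--682.
\bibitem{KMK} J. Kallsen and J. Muhle-Karbe (2017): The general structure of optimal investment and consumption with small transaction costs. \emph{Math. Finance} 27, 659--703.
\bibitem{Kha} R. Khasminskii (2012): \emph{Stochastic Stability of Differential Equations}, 2nd ed. Springer.
\bibitem{Kry} N. V. Krylov (2000): On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117, 1--16.
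\bibitem{NV} M. Nutz and M. Voss (2026): The convergence rate of stochastic tracking with application to optimal execution. arXiv:2608.29468.
\bibitem{PST} D. Possama\"i, H. M. Soner and N. Touzi (2015): Homogenization and asymptotics for small transaction costs: the multidimensional case. \emph{Comm. Partial Differential Equations} 40, 2005--2046.
\bibitem{SS} S. E. Shreve and H. M. Soner (1994): Optimal investment and consumption with transaction costs. \emph{Ann. Appl. Probab.} 4, 609--692.
\bibitem{Sion} M. Sion (1958): On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\bibitem{ST} H. M. Soner and N. Touzi (2013): Homogenization and asymptotics for small transaction costs. \emph{SIAM J. Control Optim.} 51, 2893--2921.
\bibitem{SB} O. Strub and P. Baumann (2018): Optimal construction and rebalancing of index-tracking portfolios. \emph{European J. Oper. Res.} 264, 370--387.
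\bibitem{WW} A. E. Whalley and P. Wilmott (1997): An asymptotic analysis of an optimal hedging model for option pricing with transaction costs. \emph{Math. Finance} 7, 307--324.
\end{thebibliography}

\end{document}
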